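\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\mN}{\mathcal N}
\newcommand{\mL}{\mathcal L}
\newcommand{\Q}{\bm Q}
\newcommand{\Qbar}{\overline Q}
\newcommand{\lam}{\bm\lambda}
\newcommand{\rlam}{\mathring{\bm\lambda}}
\newcommand{\ra}{\mathring{\bm a}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\UMO}{\texttt{UMO}\textsuperscript{\texttt 2}}

\title{Adversarial Network Optimization under Bandit Feedback:\\ A Short Proof of the Utility Maximization Theorem}
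\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial Network Optimization (ANO) asks a scheduler to collect utility and keep queues short while capacities and utility functions change arbitrarily. The main theorem of Dai and Huang (2024) says that this is possible in multi-hop networks under bandit feedback, with an $\cO(1/V)$ utility gap to every slowly varying reference policy.

We give a short proof from two observations. First, the best allocation of a link does not depend on its unknown capacity, so routing needs no learning. Second, the queues are known before jobs are admitted, so they can be kept out of the gradient estimator. Backpressure and gradient ascent with a constant step then satisfy one linear inequality that bounds both utility and queues. The reference may vary its routing arbitrarily, and its arrival rates may have path length $o(T)$. A separate short argument proves the same inequality for the original algorithm \UMO.

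We obtain the utility bound exactly as claimed. Our queue bound has one more term, at most of order $V$, which vanishes unless the scheduler outperforms the reference. This correction is necessary: a two-server example shows that the two bounds as originally printed cannot both hold for any scheduler.
\end{abstract}

\section{Introduction}

Scheduling in queueing networks is classically analyzed by the drift-plus-penalty method, which trades an $\cO(1/V)$ utility gap against queues of size $\cO(V)$ \citep{neely2010book}. The method lets the scheduler see the current network conditions before it acts. \citet{dai2024} study a harder model, in which an adversary chooses the link capacities and the utility functions, the scheduler acts first, and only one value of each utility function is revealed.

Write $\Qbar$ for the average queue length and $\Gamma$ for the average utility of a reference policy minus that of the scheduler. Suppose that the reference stabilizes the network with slack $\epsilon_W$, and that its link allocations and arrival rates have path lengths $\cO_T(T^{1/2-\delta_a})$ and $\cO_T(T^{1/2-\delta_\lambda})$ over $T$ rounds. The main theorem of \citet[Theorem 4.5]{dai2024}\footnote{All our statements about that paper, and all numbering, refer to its arXiv version.} states that, for $V=o_T(\min\{T^{2\delta_a/3},T^{2\delta_\lambda/7}\})$, their algorithm \UMO{} achieves
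\begin{align}
\Gamma&\le \cO(B/V)+o_T(1/V),\tag{U}\label{eq:U}\\
\Qbar&\le \cO(B/\epsilon_W)+o_T(1),\tag{Q}\label{eq:Q}
\end{align}
where $B$ is the constant in Eq.~\eqref{eq:B} below. Their proof builds two online learners for unbounded losses. The regrets of these learners depend nonlinearly on the queues, and the dependence is resolved by self-bounding lemmas and a three-step bootstrap.

We instead prove the single inequality
\begin{equation}\label{eq:master}
(\epsilon_W-o_T(1))\,\Qbar+V\Gamma\le B+o_T(1).
\end{equation}
Dropping the first term gives \eqref{eq:U}. Moving the second term to the right gives
\begin{equation}\tag{Q$'$}\label{eq:Qp}
\Qbar\le(1+o_T(1))\,\frac{B+V[-\Gamma]_+}{\epsilon_W}.
\end{equation}
Since utilities are bounded, the network is stable for every constant $V$. Moreover, \eqref{eq:Q} holds whenever the scheduler does not beat the reference by more than $\cO(B/V)$. We do not prove \eqref{eq:Q} without this condition, because it is false.

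Our contributions are the following; Table~\ref{tab} compares the two proofs.
\begin{itemize}
\item We prove Eq.~\eqref{eq:master}, with explicit constants and under weaker hypotheses, for a scheduler with two elementary sub-routines (Theorem~\ref{thm:main}). The only result quoted in the proof is the one-point gradient identity of \citet{flaxman2005}.
\item We prove Eq.~\eqref{eq:master} for \UMO{} itself, with its original learning rates, after minor repairs that keep its actions feasible (Theorem~\ref{thm:original}). This proof also needs no self-bounding lemma and no bootstrap.
\item We show that no scheduler satisfies both \eqref{eq:U} and \eqref{eq:Q}, and that the linear growth in $V$ allowed by \eqref{eq:Qp} is unavoidable (Proposition~\ref{prop:lower}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Comparison of the Two Proofs}\label{tab}
\begin{tabular}{lll}
\toprule
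 & \citet{dai2024} & Theorem~\ref{thm:main}\\
\midrule
Link allocations & parameter-free learner with restarts & largest queue difference\\
Step size and exploration radius & depend on the queue history & constant\\
Regret as a function of $\Qbar$ & $\Qbar^{3/4}$ with logarithms, and $\Qbar^{7/8}$ & linear\\
Final step & self-bounding and bootstrap & rearrangement\\
Path length of reference allocations & $\cO_T(T^{1/2-\delta_a})$ & unrestricted\\
Path length of reference arrivals & $\cO_T(T^{1/2-\delta_\lambda})$ & $o_T(T)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
We know of no other proof of the theorem. The tools we use are all known, and our point is that they suffice.

\textbf{Adversarial Network Control.}
Backpressure is due to \citet{tassiulas1992}. It was studied in adversarial networks by \citet{awerbuch1994} and \citet{andrews2007}, among others. \citet{neely2010universal} and \citet{liang2018} analyze drift-plus-penalty over windows when conditions are observed in advance. Our Lemma~\ref{lem:drift} is this standard argument, in the form used by \citet{huang2024} and \citet{dai2024}.

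\textbf{Online Learning with Queues.}
Our admission rule is essentially the one-point primal update of \citet{chen2018}, with the physical queues as multipliers. We analyze it by the proximal argument of \citet{neely2017} and the path-length telescoping of \citet{zinkevich2003}; see \citet{zhao2021} for the latter under bandit feedback. \citet{liakopoulos2019} treat comparators that are feasible over windows. \citet{fu2020} combine sampled gradients with max-weight scheduling for fixed unknown utilities.

\textbf{Lower Bounds.}
\citet{mannor2009} and \citet{liang2018} show that regret and constraint violation conflict in adversarial environments. The latter also note that the utility gap can be negative. Our example is in the same spirit.

\section{Notations and Preliminaries}

We write $[x]_+=\max\{x,0\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\Proj$ for Euclidean projection, and $\triangle(\mathcal S)$ for the probability simplex on $\mathcal S$. The symbol $\cO$ hides absolute constants. The symbols $\cO_T$ and $o_T$ refer to $T\to\infty$ with the model parameters fixed; $V$ may depend on $T$.

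\subsection{Problem Formulation}
The model is that of \citet{dai2024}. There is a set $\mN$ of $N$ servers and a set $\mL\subseteq\mN\times\mN$ of non-interfering links. The queue $Q_n^{(k)}$ holds the jobs at server $n$ whose destination is $k$. Put $d=N^2$. The feasible arrival rates form a known compact convex set $\Lambda\subseteq\mathbb R_{\ge0}^d$ with
\[
\bm c+r\mathbb B\subseteq\Lambda\subseteq R\mathbb B .
\]
(The source takes $\bm c=\bm 0$, which a set of non-negative vectors does not allow.) An adversary fixes in advance the capacities $C_{n,m}(t)\in[0,M]$ and the concave $L$-Lipschitz utilities $g_t\colon\Lambda\to[-G,G]$.

In round $t\in[T]$, the scheduler knows $\Q(t)$. It picks arrival rates $\lam(t)\in\Lambda$ and an allocation $\bm a_{n,m}(t)\in\triangle(\mN)$ for each link. The link then carries $\mu_{n,m}^{(k)}(t)\in[0,M]$ jobs of commodity $k$, with mean $C_{n,m}(t)a_{n,m}^{(k)}(t)$ given the past and the current actions. Afterwards the scheduler sees the capacities, the transmissions and the number $g_t(\lam(t))$. The queues start empty, $Q_k^{(k)}\equiv0$, and for $n\ne k$,
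\begin{equation}\label{eq:dyn}
Q_n^{(k)}(t+1)=\Big[Q_n^{(k)}(t)-\sum_{(n,m)\in\mL}\mu_{n,m}^{(k)}(t)\Big]_+ +\sum_{(o,n)\in\mL}\mu_{o,n}^{(k)}(t)+\lambda_n^{(k)}(t).
\end{equation}
Each queue thus changes by at most $D=2NM+R$ per round. For a deterministic reference sequence of actions $(\ra(t),\rlam(t))_{t\in[T]}$, unknown to the scheduler, we measure
\[
\Qbar=\frac1T\,\E\sum_{t=1}^T\|\Q(t)\|_1,\qquad
\Gamma=\frac1T\,\E\sum_{t=1}^T\big(g_t(\rlam(t))-g_t(\lam(t))\big)\in[-2G,2G].
\]

\subsection{Technical Overview}
For a parameter $V>0$, define the regrets of the link allocations and of the arrival rates:
\begin{align*}
\Reg^a&=\E\sum_{t=1}^T\sum_{(n,m)\in\mL}C_{n,m}(t)\,\big\langle\Q_m(t)-\Q_n(t),\ \bm a_{n,m}(t)-\ra_{n,m}(t)\big\rangle,\\
\Reg^\lambda&=\E\sum_{t=1}^T\big\langle\Q(t),\ \lam(t)-\rlam(t)\big\rangle+VT\,\Gamma .
\end{align*}
Section~\ref{sec:stab} bounds $\epsilon_W\Qbar+V\Gamma$ by these regrets and observes that backpressure has $\Reg^a\le0$. Section~\ref{sec:util} bounds $\Reg^\lambda$ by a linear function of $\Qbar$ with small coefficients. Adding the three bounds gives Eq.~\eqref{eq:master}.

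\section{Network Stability in Adversarial Multi-Hop Networks}\label{sec:stab}

\subsection{Reference Policy Assumption}
Let $\bm b(t)$ be the vector of mean net inflows under the scheduler's actions,
\[
b_n^{(k)}(t)=\lambda_n^{(k)}(t)+\sum_{(o,n)\in\mL}C_{o,n}(t)a_{o,n}^{(k)}(t)-\sum_{(n,m)\in\mL}C_{n,m}(t)a_{n,m}^{(k)}(t),
\]
and let $\mathring{\bm b}(t)$ be the same vector under the reference actions.

\begin{assumption}[Piecewise Stability]\label{ass}
There are $\epsilon_W>0$, $C_W\ge0$ and a partition of $[T]$ into intervals $W_1,\dots,W_J$ with $\sum_j(|W_j|-1)^2\le C_WT$, such that $\sum_{t\in W_j}\mathring b_n^{(k)}(t)\le-\epsilon_W|W_j|$ for all $j$ and all $n\ne k$.
\end{assumption}

This is Assumption~2 of \citet{dai2024}, with $\epsilon_W>0$ because their theorem divides by it. They also list the indices $n=k$. These must be omitted, since otherwise summing over $n$ forces $\epsilon_W=0$. We set
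\begin{equation}\label{eq:B}
B=N^2D(D+\epsilon_W)\,C_W+\tfrac12N^2D^2 .
\end{equation}
This is within a factor $4$ of their constant $N^2D(D+\epsilon_W)C_W+N^4M^2+N^2R^2$.

\subsection{Lyapunov Drift Analysis}

\begin{lemma}[Drift against a Reference Policy]\label{lem:drift}
Under Assumption~\ref{ass}, every scheduler satisfies
\[
\epsilon_W\Qbar+V\Gamma\le B+(\Reg^a+\Reg^\lambda)/T .
\]
\end{lemma}
\begin{proof}
For $q,s,x\ge0$ we have $([q-s]_++x)^2\le q^2+2q(x-s)+(x+s)^2$. Apply this to Eq.~\eqref{eq:dyn}, where $x+s\le D$, and sum over queues and rounds:
\begin{equation}\label{eq:drift}
0\le\tfrac12\E\|\Q(T+1)\|^2\le\E\sum_t\langle\Q(t),\bm b(t)\rangle+\tfrac12N^2D^2T .
\end{equation}
Now fix $n\ne k$ and a window $W_j$ with first round $t_0$. The numbers $v_t=\mathring b_n^{(k)}(t)+\epsilon_W$ have a non-positive sum over $W_j$, and $|v_t|\le D+\epsilon_W$. Hence
\[
\sum_{t\in W_j}Q_n^{(k)}(t)\,v_t\le\sum_{t\in W_j}\big(Q_n^{(k)}(t)-Q_n^{(k)}(t_0)\big)v_t\le D(D+\epsilon_W)(|W_j|-1)^2 .
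\]
Sum this over queues and windows, take expectations, and add Eq.~\eqref{eq:drift}:
\[
\epsilon_WT\,\Qbar\le BT+\E\sum_t\langle\Q(t),\bm b(t)-\mathring{\bm b}(t)\rangle .
\]
Grouped by links, the last term equals $\Reg^a+\Reg^\lambda-VT\Gamma$.
\end{proof}

\subsection{Deciding Link Allocations via Backpressure}
The \emph{backpressure} rule gives all of link $(n,m)$ to a commodity $k$ that maximizes $Q_n^{(k)}(t)-Q_m^{(k)}(t)$. It does not use the capacities.

\begin{lemma}[Routing Needs No Learning]\label{lem:bp}
Backpressure has $\Reg^a\le0$ against every reference sequence.
\end{lemma}
\begin{proof}
The rule minimizes $\langle\Q_m(t)-\Q_n(t),\cdot\,\rangle$ over $\triangle(\mN)$, and $C_{n,m}(t)\ge0$. So every summand of $\Reg^a$ is non-positive.
\end{proof}

\begin{remark}
If the arrivals are a fixed sequence in $[0,R]^d$, take $\rlam=\lam$, so that $\Reg^\lambda=\Gamma=0$. The two lemmas give $\Qbar\le B/\epsilon_W$ for every $T$. This is the stability guarantee of \citet[Theorem 3.6]{dai2024}, without its path-length condition.
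\end{remark}

\section{Utility Maximization in Adversarial Multi-Hop Networks}\label{sec:util}

\subsection{Motivation of the Algorithm}
The quantity $\Reg^\lambda$ is the regret for the losses $\ell_t(\lam)=\langle\Q(t),\lam\rangle-Vg_t(\lam)$. \UMO{} estimates the gradient of the whole of $\ell_t$ from one value, so its estimates grow with the queues. But only $g_t$ is unknown. Algorithm~\ref{alg} steps along $-\Q(t)$ \emph{before} it acts, which costs no second-order term. It then steps along an estimate of $\nabla g_t$, which is bounded.

For $\alpha\in(0,1]$ let $\Lambda_\alpha=(1-\alpha)\Lambda+\alpha\bm c$. By convexity, $\Lambda_\alpha+\alpha r\mathbb B\subseteq\Lambda$, so all actions of the algorithm are feasible.

\begin{algorithm}[t]
\caption{Backpressure with Constant-Step Admission Control}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Parameter $V>0$, path-length budget $P\ge0$, horizon $T\ge1+P/R$.
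\STATE Set $\alpha=\big(\frac{R+P}{RT}\big)^{1/4}$, $\eta=\frac{2Rr\alpha^3}{dG}$ and $\bm z_1=\bm c$.
\FOR{$t=1,\dots,T$}
\STATE Allocate every link by backpressure.
\STATE Set $\bm y_t=\Proj_{\Lambda_\alpha}[\bm z_t-\eta\Q(t)/V]$.
\STATE Draw a fresh uniform unit vector $\bm s_t\in\mathbb R^d$ and admit $\lam(t)=\bm y_t+\alpha r\bm s_t$.
\STATE Set $\bm h_t=\frac d{\alpha r}\,g_t(\lam(t))\,\bm s_t$ and $\bm z_{t+1}=\Proj_{\Lambda_\alpha}[\bm y_t+\eta\bm h_t]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Deciding Arrival Rates via Constant Steps}
Let $\bm v$ be uniform in $\mathbb B$ and $\bm s$ uniform on the unit sphere. For a Lipschitz function $f\colon\mathbb R^d\to\mathbb R$ and $\rho>0$, the divergence theorem gives \citep[Lemma 2.1]{flaxman2005}
\begin{equation}\label{eq:fkm}
\nabla_{\bm y}\,\E f(\bm y+\rho\bm v)=\tfrac d\rho\,\E[f(\bm y+\rho\bm s)\,\bm s].
\end{equation}

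\begin{lemma}[One-Point Estimate]\label{lem:onepoint}
Let $f\colon\Lambda\to\mathbb R$ be concave and $L_f$-Lipschitz. Let $0<\alpha\le\beta\le1$, $\bm y\in\Lambda_\alpha$ and $\lam\in\Lambda$. Put $\bm u=(1-\beta)\lam+\beta\bm c$ and $\bm h=\frac d{\alpha r}f(\bm y+\alpha r\bm s)\bm s$. Then
\[
f(\lam)-\E f(\bm y+\alpha r\bm s)\le\langle\E\bm h,\bm u-\bm y\rangle+4\beta RL_f .
\]
\end{lemma}
\begin{proof}
Extend $f$ to $\mathbb R^d$ by $\sup_{\bm x\in\Lambda}(f(\bm x)-L_f\|\cdot-\bm x\|)$, which is concave and $L_f$-Lipschitz. The function $\hat f=\E f(\cdot+\alpha r\bm v)$ is concave, so Eq.~\eqref{eq:fkm} gives $\hat f(\bm u)-\hat f(\bm y)\le\langle\E\bm h,\bm u-\bm y\rangle$. Since $\|\bm u+\alpha r\bm v-\lam\|=\beta\|\bm c+\frac\alpha\beta r\bm v-\lam\|\le2\beta R$, we have $f(\lam)\le\hat f(\bm u)+2\beta RL_f$. Since $\alpha r\|\bm v-\bm s\|\le2\beta R$, we have $\hat f(\bm y)\le\E f(\bm y+\alpha r\bm s)+2\beta RL_f$.
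\end{proof}

\begin{lemma}[Regret of the Arrival Rates]\label{lem:adm}
Suppose that $\sum_{t<T}\|\rlam(t+1)-\rlam(t)\|\le P$, and let $\kappa=2R(dG/r+2L)$. Then Algorithm~\ref{alg} has $\Reg^\lambda\le\alpha T(R\,\Qbar+\kappa V)$.
\end{lemma}
\begin{proof}
Let $\bm u_t=(1-\alpha)\rlam(t)+\alpha\bm c\in\Lambda_\alpha$. The optimality condition for the first projection and the non-expansiveness of the second give
\begin{align*}
2\eta\langle\Q(t)/V,\bm y_t-\bm u_t\rangle&\le2\langle\bm z_t-\bm y_t,\bm y_t-\bm u_t\rangle\le\|\bm z_t-\bm u_t\|^2-\|\bm y_t-\bm u_t\|^2,\\
2\eta\langle\bm h_t,\bm u_t-\bm y_t\rangle&\le\|\bm y_t-\bm u_t\|^2-\|\bm z_{t+1}-\bm u_t\|^2+\eta^2\|\bm h_t\|^2 .
\end{align*}
Add the two lines and sum over $t$. Replacing $\bm u_t$ by $\bm u_{t+1}$ in $\|\bm z_{t+1}-\bm u_t\|^2$ costs at most $4R\|\bm u_{t+1}-\bm u_t\|$, after which the sum telescopes. As $\|\bm h_t\|\le dG/(\alpha r)$, we get
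\begin{equation}\label{eq:ogd}
\sum_t\langle\Q(t)/V-\bm h_t,\ \bm y_t-\bm u_t\rangle\le\frac{2R(R+P)}\eta+\frac{\eta T}2\Big(\frac{dG}{\alpha r}\Big)^2=\frac{2RdG}r\,\alpha T .
\end{equation}
The vectors $\Q(t)$ and $\bm y_t$ are determined before $\bm s_t$ is drawn, and $\E\bm s_t=\bm0$. Also, every coordinate of $\bm u_t-\rlam(t)=\alpha(\bm c-\rlam(t))$ is at most $\alpha R$. These facts give the first inequality below, and Lemma~\ref{lem:onepoint} with $\beta=\alpha$ gives the second:
\begin{align*}
\E\langle\Q(t),\lam(t)-\rlam(t)\rangle&\le\E\langle\Q(t),\bm y_t-\bm u_t\rangle+\alpha R\,\E\|\Q(t)\|_1,\\
\E\big[g_t(\rlam(t))-g_t(\lam(t))\big]&\le\E\langle\bm h_t,\bm u_t-\bm y_t\rangle+4\alpha RL .
\end{align*}
Add $V$ times the second to the first, sum over $t$, and apply Eq.~\eqref{eq:ogd}.
\end{proof}

\subsection{Main Theorem for Multi-Hop Utility Maximization}

\begin{theorem}[Main Theorem]\label{thm:main}
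Let the reference sequence satisfy Assumption~\ref{ass} and $\sum_{t<T}\|\rlam(t+1)-\rlam(t)\|_1\le P$. For every $V>0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
(\epsilon_W-\alpha R)\,\Qbar+V\Gamma\le B+\kappa\alpha V .
\end{equation}
Consequently, once $\alpha R<\epsilon_W$, which holds for large $T$ if $P=o_T(T)$,
\[
\Gamma\le\frac BV+\kappa\alpha
\qquad\text{and}\qquad
\Qbar\le\frac{B+V[-\Gamma]_++\kappa\alpha V}{\epsilon_W-\alpha R},\quad\text{where }[-\Gamma]_+\le2G .
\]
In particular, if $P=C^\lambda T^{1/2-\delta_\lambda}$ with $0<\delta_\lambda\le\frac12$,\footnote{The range $\delta_\lambda\le\frac12$ is implicit in the source. Otherwise the path-length budget tends to zero, whereas the proof there absorbs $R^2$ into $RP$.} and $V=o_T(T^{2\delta_\lambda/7})$, then Eq.~\eqref{eq:master}, \eqref{eq:U} and \eqref{eq:Qp} hold.
\end{theorem}
\begin{proof}
Insert Lemmas~\ref{lem:bp} and~\ref{lem:adm} into Lemma~\ref{lem:drift} to get Eq.~\eqref{eq:main}. The next two bounds follow from $\Qbar\ge0$ and $-\Gamma\le[-\Gamma]_+$. In the last case $\alpha=\cO_T(T^{-1/8-\delta_\lambda/4})$ and $2\delta_\lambda/7\le1/8+\delta_\lambda/4$, so both $\alpha$ and $\alpha V$ tend to zero.
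\end{proof}

This completes the proof of the main result. The same conclusion holds for the original sub-routines, as we prove in Appendix~\ref{app}.

\begin{theorem}[Guarantee of the Original Algorithm]\label{thm:original}
Let the reference sequence satisfy Assumption~\ref{ass}. Let the $\ell_1$ path lengths of $\ra$ and $\rlam$ be at most $C^aT^{1/2-\delta_a}$ and $C^\lambda T^{1/2-\delta_\lambda}$, where $C^a,C^\lambda,\delta_a>0$ and $0<\delta_\lambda\le\frac12$. If $V=o_T(T^{2\delta_\lambda/7})$ is bounded away from zero, then \UMO, as specified in Appendix~\ref{app:spec}, satisfies Eq.~\eqref{eq:master}, and hence \eqref{eq:U} and \eqref{eq:Qp}.
\end{theorem}

\subsection{The Queue Bound Must Depend on $V$}
Step~3 of the proof in \citet{dai2024} derives \eqref{eq:Q} by substituting \eqref{eq:U} for the term $-V\Gamma$. This needs a lower bound on $\Gamma$, while \eqref{eq:U} is an upper bound. The following example shows that the step cannot be repaired.

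Take two servers, the links $(1,2)$ and $(2,1)$, the set $\Lambda=[0,3]^4$, and transmissions equal to their means. Let $C_{2,1}\equiv1$. Split time into periods of $2w$ rounds, where $2w$ divides $T$. In the first half of each period, $C_{1,2}(t)=1$ and $g_t(\lam)=\lambda_1^{(2)}$. In the second half, $C_{1,2}(t)=5$ and $g_t=0$. None of $N,M,R,r,G,L$ depends on $w$.

We use two constant reference policies. Both give link $(n,m)$ entirely to commodity $m$, and both satisfy Assumption~\ref{ass} with $\epsilon_W=1$.
\begin{itemize}
\item The \emph{idle} reference admits nothing. It has windows of length $1$, so $C_W=0$ and $B=\cO(1)$.
\item The \emph{busy} reference admits $\mathring\lambda_1^{(2)}=2$ and nothing else. Its windows are the periods, so $C_W=2w$ and $B=\cO(w)$. Its average utility is $1$.
\end{itemize}

\begin{proposition}[Necessity of the Correction]\label{prop:lower}
On this instance, every scheduler with $\Gamma\le1/4$ against the busy reference has $\Qbar\ge w/80$. Hence no scheduler satisfies both \eqref{eq:U} and \eqref{eq:Q} for all constant $V$ and all admissible references.
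\end{proposition}
\begin{proof}
The scheduler earns average utility at least $3/4$. On average over the periods and its own randomness, it therefore adds at least $3w/2$ jobs to $Q_1^{(2)}$ during a first half. At most $w$ jobs leave in that time, and at most $5$ leave per round afterwards. So, $i$ rounds into the second half, the average length of this queue is at least $[w/2-5i]_+$. Thus
\[
\Qbar\ge\frac1{2w}\sum_{i=0}^{w-1}[w/2-5i]_+\ge\frac1{2w}\int_0^{w/10}(w/2-5x)\,dx=\frac w{80}.
\]
Suppose that \eqref{eq:U} and \eqref{eq:Q} both hold. The scheduler is not told the reference, so both references apply to the same run. For an absolute constant $K$, the idle one gives $\Qbar\le K+o_T(1)$, and the busy one gives $\Gamma\le Kw/V+o_T(1/V)$. Fix $w>80K$ and $V=8Kw$, and let $T\to\infty$. This contradicts the first claim.
\end{proof}

With the same choice $V=8Kw$, \eqref{eq:U} alone forces $\Qbar\ge V/(640K)$ for large $T$. The worst-case dependence on $V$ in \eqref{eq:Qp} is therefore optimal.

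\section{Conclusion}
In this model, the unbounded quantities in the drift are known before each decision, and the unknown quantities are bounded. Treating the two separately reduces the utility maximization theorem, with its queue bound corrected, to a drift inequality and a constant-step regret bound. Lemma~\ref{lem:bp} relies on two features of the model: links do not interfere, and a link offers the same capacity to every commodity. Without them the best allocation depends on the unknown capacities, and learners such as those of \citet{huang2024} and \citet{dai2024} remain relevant.

\appendix

\section{Guarantee of the Original Algorithm (Proof of Theorem~\ref{thm:original})}\label{app}
Theorem~\ref{thm:main} does not use this appendix. Here $T$ is large, and $\lesssim$ and $\asymp$ hide deterministic factors that do not depend on $t$, $T$ or $V$.

\subsection{The Two Sub-Routines of \UMO}\label{app:spec}

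\textbf{Link Allocations (\texttt{AdaPFOL}).}
Each link keeps a scale $\sigma$, initially $1$. Whenever $M\|\Q_m(t)-\Q_n(t)\|_\infty$ exceeds $\sigma$, the link sets $\sigma$ to twice that value and restarts its learner. The learner is that of \citet{cutkosky2020}, run on the loss vectors $\bm x_t=C_{n,m}(t)(\Q_m(t)-\Q_n(t))/\sigma$. The source defines this component only through its regret guarantee \citep[Theorem 6]{cutkosky2020}, of which we need the following weak form. On $\triangle(\mN)$, for at most $T$ losses with $\|\bm x_t\|_\infty\le1$, the regret against any comparator sequence of path length at most $p$, where $p\ge1$, is
\begin{equation}\label{eq:pfol}
\lesssim\Big(p+\big(p\textstyle\sum_t\|\bm x_t\|_\infty^2\big)^{1/2}\Big)\operatorname{polylog}T .
\end{equation}

\textbf{Arrival Rates (\texttt{AdaBGD}).}
Let $P=C^\lambda T^{1/2-\delta_\lambda}$, $G_t=\|\Q(t)\|_\infty+VG$ and $L_t=\|\Q(t)\|+VL$. For two positive constants $\kappa_1,\kappa_2$, whose values do not matter here, put
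\[
A_t=\kappa_1P^{7/3}+\kappa_2PV^{4/3}+\sum_{s\le t}(G_sL_s)^{2/3},\qquad
\eta_t=\Big(\frac P{A_t}\Big)^{3/4},\qquad
\alpha_t^3=\min\Big\{1,\frac{\eta_td^2G_t^2}{r^3L_t}\Big\}.
\]
Starting from $\bm y_1=\bm c$, the algorithm plays $\lam(t)=\bm y_t+\alpha_tr\bm s_t$ and updates
\[
\bm y_{t+1}=\Proj_{\Lambda_{\alpha_{t+1}}}[\bm y_t-\eta_t\bm h_t],\qquad \bm h_t=\tfrac d{\alpha_tr}\,\ell_t(\lam(t))\,\bm s_t .
\]
Apart from the center $\bm c$, this differs from the printed algorithm in two places. We cap $\alpha_t$ at $1$, and we project onto $\Lambda_{\alpha_{t+1}}$ instead of $\Lambda_{\alpha_t}$. Both changes serve to keep the actions in $\Lambda$.

\subsection{Regret Analysis}
Let $q_t=\|\Q(t)\|_1$ and $S=\sum_{t\le T}q_t$. Call a quantity \emph{negligible} if it is at most $o_T(1)(T+S)$ on every sample path, with a deterministic $o_T(1)$. Since $\E S=T\Qbar$, Lemma~\ref{lem:drift} yields Eq.~\eqref{eq:master} once both regrets are bounded by expectations of negligible quantities. For $\theta\in[0,1]$ we have $T^{1-\theta}S^\theta\le T+S$, so any term $o_T(T^{1-\theta})S^\theta$ is negligible.

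The sequence $q_t$ starts at $0$ and has bounded increments. For $j\ge1$, convexity gives $q_s^{j+1}-q_{s-1}^{j+1}\le(j+1)dD\,q_s^j$. Summing over $s$ gives an estimate of the kind used by \citet{huang2024}:
\begin{equation}\label{eq:incr}
q_t^{j+1}\lesssim\sum_{s\le t}q_s^j,\qquad\text{and in particular}\qquad\max_tq_t\lesssim\sqrt S .
\end{equation}

\paragraph{Step 1 (Link Allocations).}
Each link restarts $\lesssim\log T$ times. By Eq.~\eqref{eq:incr}, $\sigma\lesssim1+\sqrt S$ and $\sum_tq_t^2\lesssim S^{3/2}$. Apply Eq.~\eqref{eq:pfol} between restarts with $p=1+C^aT^{1/2-\delta_a}$, and multiply by $\sigma$. The total regret is $\lesssim(p+p\sqrt S+\sqrt p\,S^{3/4})\operatorname{polylog}T$, which is negligible.

\paragraph{Step 2 (Arrival Rates).}
Let $Z_t=q_t+V$. Then $G_t\asymp L_t\asymp Z_t$, and both $|\ell_t|$ and the Lipschitz constant of $\ell_t$ are $\lesssim Z_t$. Since $Pq_t^{4/3}\le P^{7/3}+q_t^{7/3}$, Eq.~\eqref{eq:incr} with $j=4/3$ gives $PZ_t^{4/3}\lesssim A_t$, that is, $\eta_tZ_t\lesssim1$. Therefore
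\[
\alpha_t^3\asymp\eta_tZ_t,\qquad\eta_t\|\bm h_t\|\lesssim1,\qquad\eta_t\|\bm h_t\|^2\lesssim\alpha_tZ_t .
\]
Put $\beta=(P/T)^{1/7}$. Then $\beta V\to0$, because $(\frac12+\delta_\lambda)/7\ge2\delta_\lambda/7$. Let $\beta_t=\max\{\alpha_t,\beta\}$, and compare with the point $\bm u_t=(1-\beta_t)\rlam(t)+\beta_t\bm c\in\Lambda_{\alpha_t}$, which is determined before $\bm s_t$ is drawn. Let $e_t=\|\bm y_t-\bm u_t\|^2$, and set $e_{T+1}=0$, $\bm u_{T+1}=\bm u_T$, $\beta_{T+1}=\beta_T$. Expanding $e_{t+1}\le\|\bm y_t-\eta_t\bm h_t-\bm u_{t+1}\|^2$ gives
\[
2\eta_t\langle\bm h_t,\bm y_t-\bm u_t\rangle-(e_t-e_{t+1})\lesssim\eta_t\alpha_tZ_t+\|\bm u_{t+1}-\bm u_t\| .
\]
As $1/\eta_t$ increases and $0\le e_t\le4R^2$, summation by parts gives $\sum_t(e_t-e_{t+1})/\eta_t\lesssim1/\eta_T\lesssim P/\eta_T$. Lemma~\ref{lem:onepoint} for $f=-\ell_t$ now yields
\begin{equation}\label{eq:bgd}
\Reg^\lambda\lesssim\E\Big[\frac P{\eta_T}+\sum_t\alpha_tZ_t+\beta\sum_tZ_t+\sum_t\frac{|\beta_{t+1}-\beta_t|}{\eta_t}\Big].
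\end{equation}
The third term equals $\beta S+\beta VT$, which is negligible. Next, $\alpha_tZ_t\asymp P^{1/4}(A_t-A_{t-1})A_t^{-1/4}$, and $A_T\lesssim P^{7/3}+TV^{4/3}+S^{7/6}$ by Eq.~\eqref{eq:incr}. Comparing the sum with an integral, the first two terms are
\[
\lesssim P^{1/4}A_T^{3/4}\lesssim P^2+\beta VT+P^{1/4}S^{7/8}.
\]
This is negligible because $P=o_T(\sqrt T)$.

\paragraph{Step 3 (Movement of the Comparator).}
The last term of Eq.~\eqref{eq:bgd} arises because the shrinkage varies with $t$; the source's analysis omits this effect. Summation by parts gives $\sum_t(\beta_t-\beta_{t+1})/\eta_t\le1/\eta_T$, so it suffices to bound the increases of $\beta_t$.

The function $x^2/y$ has bounded gradient where $x\asymp y$, so $G_t^2/L_t$ has bounded increments. Since $\eta_{t+1}\le\eta_t$, it follows that $\alpha_{t+1}^3-\alpha_t^3\lesssim\eta_t$. If $\beta_{t+1}>\beta_t$, then $\beta_{t+1}=\alpha_{t+1}>\beta$ and
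\[
3\beta^2(\beta_{t+1}-\beta_t)\le\beta_{t+1}^3-\beta_t^3\le\alpha_{t+1}^3-\alpha_t^3\lesssim\eta_t .
\]
There are at most $\sum_t(\alpha_t/\beta)^4$ such rounds, and $\alpha_t^4\asymp P(A_t-A_{t-1})/A_t$. Hence
\[
\sum_t\frac{[\beta_{t+1}-\beta_t]_+}{\eta_t}\lesssim\beta^{-6}\sum_t\alpha_t^4\lesssim\beta^{-6}P\log\frac{A_T}{A_0}\lesssim\beta T\log T .
\]
This is negligible too, which proves Theorem~\ref{thm:original}.\qed

\end{document}
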